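# Exact Recovery in the Hypergraph Stochastic Block Model with Forbidden Hyperedges

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exact recovery in the general $d$-uniform hypergraph stochastic block model with degrees of order $\lambda\log n$. Hyperedge probabilities may vanish, and communities may share a second-order degree profile. We show that the generalized Chernoff–Hellinger divergence gives the information-theoretic threshold $\lambda_{\rm IT}$ for all parameters. We then identify a second threshold $\lambda_{\rm alg}$, defined through Kullback–Leibler divergences and linear equations over finite fields. Above both thresholds, exact recovery takes polynomial time. For $\lambda_{\rm IT}<\lambda<\lambda_{\rm alg}$, time $\exp(n^{1-\lambda/\lambda_{\rm alg}+\varepsilon})$ suffices, while a relaxation that combines sum-of-squares with integer linear algebra fails at level $n^{1-\lambda/\lambda_{\rm alg}-\varepsilon}$. Already with three communities, the gap between the thresholds can be absent, a constant factor, or infinite.

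## I. Introduction

In the stochastic block model with finitely many communities, exact recovery has a sharp threshold that efficient algorithms attain [2]–[4]. Zhang and Tan [1] extended this to the general $d$-uniform hypergraph model ($d$-HSBM), and Dumitriu and Wang [5] treated non-uniform hypergraphs under non-degeneracy assumptions.

The achievability result of [1] has two restrictions. It excludes a set $\Xi$ of parameters in which two communities have the same second-order degree profile, and its proof uses that no hyperedge probability is zero. Its authors conjecture that the threshold persists on $\Xi$. They also point to planted satisfiability, where zero probabilities are the case of interest.

Removing both restrictions changes the computational problem. Statistical-query and low-degree bounds [6], [7] suggest that models without pairwise correlations are hard. Yet such a model may be a system of exact parity constraints, which Gaussian elimination solves. A general theory must therefore handle spectral and algebraic methods together. The two interact badly: a spectral method misclassifies a few nodes, and one wrong equation can ruin a linear system. We quantify this interaction.

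### A. Main Contributions

1. We show that the threshold of [1] holds for all parameters, including $\Xi$ and zero probabilities (Theorem 1).

2. We define $\lambda_{\rm alg}$ and give an algorithm that alternates spectral and algebraic steps (Theorem 2). It discards doubtful nodes before solving equations, as in Forney's decoding with erasures [17]. For this reason the relevant exponent is a Kullback–Leibler divergence. Learning the labels in layers is analogous to the staircase mechanism of [18].

3. We prove a converse with the same threshold and exponent for a relaxation that combines sum-of-squares with integer linear algebra (Theorem 3).

The algebraic notion we use is the *abelian embedding* of Bhangale, Khot and Minzer [9]. The sum-of-squares half of the converse follows the approach of [10], [11]. Earlier algebraic lower bounds for random constraints rely on sufficient conditions such as large algebraic immunity [8], [12] or laxness [14]; see also [13]. Our argument needs only pairwise independence and the absence of an embedding, which are exactly the conditions that stop our algorithm.

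### B. Organization

Section II gives the model and Section III the results. Section IV describes the algorithm, Section V analyzes it, and Section VI proves the converses. Section VII concludes.

## II. Preliminaries and Problem Statement

### A. Notation

We write $[k]=\{1,\dots,k\}$, and "whp" means with probability $1-o(1)$. For nonnegative vectors, let
$$D(y\|\mu)=\sum_m\Big(y(m)\log\frac{y(m)}{\mu(m)}-y(m)+\mu(m)\Big)\in[0,\infty].$$
Suppose $N$ has independent Poisson entries with means $(1+o(1))\tau\mu(m)$, where $\tau\to\infty$. The Chernoff bound and Stirling's formula give
$$\mathbb P(N/\tau\in F)\le e^{-\tau\inf_F D(\cdot\|\mu)+o(\tau)},\qquad \mathbb P(N=N^\circ)=e^{-\tau D(y\|\mu)+o(\tau)}.\tag{1}$$
Here $F$ is closed, and $N^\circ$ is a nonnegative integer vector that vanishes wherever $\mu$ does, with $N^\circ/\tau\to y$.

### B. The model

Fix $d\ge3$, $k\ge2$, a positive probability vector $p$, a symmetric function $Q:[k]^d\to[0,\infty)$, and $\lambda>0$. The labels $Z_1,\dots,Z_n$ are i.i.d. with law $p$. Given $Z$, each $d$-set $e$ is independently a hyperedge of $G$ with probability $\lambda Q(Z_e)\log n/n^{d-1}$.

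We condition throughout on the likely event that every community has size $np_a\pm n^{2/3}$. We also replace the Bernoulli variables by Poisson variables with the same means. This costs $O(n^{2-d}\log^2n)$ in total variation.

### C. Objective

An estimator achieves *exact recovery* if whp it outputs $Z$ up to a permutation of $[k]$. It may use $p$, $Q$ and $\lambda$.

## III. Main Results and Discussions

### A. Separation between communities

Let $\mathcal P$ be a partition of $[k]$ into *blocks*, and let $[a]$ be the block of the label $a$. The partition is *discrete* if all blocks are singletons.

*1) Degree profile.* For a multiset $m$ of $d-1$ blocks, put
$$\mu_a^{\mathcal P}(m)=\frac1{(d-1)!}\sum_{c}Q(a,c)\prod_i p_{c_i},$$
where the sum is over $c\in[k]^{d-1}$ whose blocks form $m$. With the discrete partition, the generalized Chernoff–Hellinger divergence of [1] is
$$D_+(a,b)=\sup_{0<t<1}\sum_m\big(t\mu_a+(1-t)\mu_b-\mu_a^t\mu_b^{1-t}\big)(m)=\min_y\max\{D(y\|\mu_a),D(y\|\mu_b)\}.$$
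The second equality follows from the minimax theorem. Let $\lambda_{\rm IT}=1/\min_{a\ne b}D_+(a,b)$.

*2) Flat partitions.* For blocks $C=(B_3,\dots,B_d)$, put
$$K_C(a,b)=\sum_{c\in B_3\times\dots\times B_d}Q(a,b,c)\prod_ip_{c_i}.$$
We call $\mathcal P$ *flat* if every $K_C(a,b)$ depends only on $[a]$ and $[b]$.

A *type* is a tuple $B=(B_1,\dots,B_d)$ of blocks. It is *active* if $Q$ is not identically zero on $\prod_iB_i$. In that case let $\nu_B$ be the law on $\prod_iB_i$ proportional to $Q(a)\prod_ip_{a_i}$.

For flat $\mathcal P$, the coordinates of $\nu_B$ are pairwise independent with laws $p(\cdot\mid B_i)$. Moreover, all labels in a block $A$ share one profile $\mu_A^{\mathcal P}$.

*3) Impostors and embeddings.* For flat $\mathcal P$, define
$$\kappa(A,b)=D(\mu^{\mathcal P}_A\|\mu^{\mathcal P}_b).$$
By (1), about $n^{1-\lambda\kappa(A,b)}$ nodes with label $b$ have degrees typical of $A$. When $b\notin A$ we call them *impostors*. For an active type $B$ and $t>0$, let
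$$R_B(t)=\Big\{a\in[k]^d:\ Q(a)>0,\ \ t\sum_i\kappa(B_i,a_i)<1\Big\}.$$

**Definition 1.** An *embedding* of $R_B(t)$ consists of a prime $q$ and maps $f_1,\dots,f_d:[k]\to\mathbb F_q$ such that $\sum_if_i(a_i)=0$ on $R_B(t)$ and some $f_i$ is nonconstant on $B_i$. Let
$$\lambda_{\mathcal P}=\inf\{t>0:\ R_B(t)\text{ has an embedding for some active }B\},\qquad \lambda_{\rm alg}=\max_{\mathcal P\text{ flat, not discrete}}\lambda_{\mathcal P},$$
where $\inf\emptyset=\infty$ and $\max\emptyset=0$.

The sets $R_B(t)$ shrink as $t$ grows, so an embedding exists for every $t>\lambda_{\mathcal P}$.

### B. The hybrid relaxation

Fix a flat $\mathcal P$. Let $N_v(m)$ count the hyperedges at $v$ whose other nodes have true blocks $m$. The *kind* of a hyperedge $e$ under a labeling $x$ is the multiset $\{(N_v,x_v):v\in e\}$. The *census* records how many hyperedges of each kind there are under $Z$. It thus says which label patterns occur at nodes with given degrees, and how often.

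The *level-$\ell$ hybrid relaxation* keeps a list $\mathcal L_J\subseteq[k]^J$ for every set $J$ of at most $\ell$ nodes. Initially $\mathcal L_J$ contains the labelings under which the hyperedges inside $J$ exceed the census for no kind. The vectors $N_v$ are used only here.

A *family* is a collection of signed measures $m_J$ on $\mathcal L_J$ that is consistent under taking marginals. A *pseudo-distribution* is a family of probability measures that gives $f^2$ nonnegative expectation whenever $f$ is a sum of functions of at most $\ell/2$ labels. The relaxation repeatedly deletes any $x\in\mathcal L_J$ that fails one of two tests:

- some integer-valued family has $m_J=\delta_x$;
- some pseudo-distribution has $m_J=\delta_x$.

The first test is cohomological consistency [15], which includes Gaussian elimination modulo every prime. The second is the sum-of-squares test. Related combinations are studied in [13], [14], [16].

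### C. Main results and discussions

**Theorem 1 (Information-theoretic threshold).** Exact recovery is impossible if $\lambda<\lambda_{\rm IT}$ and possible if $\lambda>\lambda_{\rm IT}$.

**Theorem 2 (Achievability).** Let $\lambda>\lambda_{\rm IT}$. If $\lambda>\lambda_{\rm alg}$, Algorithm 1 achieves exact recovery in polynomial time. If $\lambda\le\lambda_{\rm alg}<\infty$, it does so in time $\exp(n^{1-\lambda/\lambda_{\rm alg}+\varepsilon})$, for any fixed $\varepsilon>0$.

**Theorem 3 (Computational converse).** Let $\mathcal P$ be flat and not discrete, with $\lambda<\lambda_{\mathcal P}$. Fix $0<\varepsilon<1-\lambda/\lambda_{\mathcal P}$ and let $\ell=\lfloor n^{1-\lambda/\lambda_{\mathcal P}-\varepsilon}\rfloor$. Whp the final lists of the level-$\ell$ hybrid relaxation support a pseudo-distribution with the following properties.

(a) On all but $o(n)$ hyperedges, the labels have law $\nu_B$, where $B$ is the true type of the hyperedge.

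(b) For all but $o(n^2)$ pairs $u,v$, the two labels are independent with laws $p(\cdot\mid[Z_u])$ and $p(\cdot\mid[Z_v])$.

We add three remarks.

1. By (a), the pseudo-distribution reproduces the true count of each label pattern to first order. By (b), it does not distinguish labels within a block. If $\lambda<\lambda_{\rm alg}$, Theorem 3 applies to the maximizing partition, and its exponent matches Theorem 2.

2. Theorem 3 concerns the stated relaxation. It is evidence of hardness and does not rule out all algorithms. For finite $\lambda_{\mathcal P}$, the obstacle is a sparse linear system with polynomially many hidden errors, which resembles the problem conjectured to be hard in [21].

3. Summing $K_C$ over $C$ shows that labels in one block of a flat partition have equal second-order degree profiles. Hence $\lambda_{\rm alg}=0$ outside $\Xi$, and we recover the result of [1] for $d\ge3$. If $Q>0$ everywhere, there are no embeddings, so $\lambda_{\rm alg}\in\{0,\infty\}$.

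### D. An example with all three behaviors

Take $d=3$, labels $\{0,1,*\}$, and $p=(\frac14,\frac14,\frac12)$. On three bits, let $Q=2$ if their sum is even and $Q=0$ otherwise. Let $Q(*,*,*)=\theta>0$, and let $Q=1$ on the remaining triples.

For $\theta\ne1$, the only flat non-discrete partition has blocks $A=\{0,1\}$ and $\{*\}$. Here $\kappa(A,*)=(\theta-1-\log\theta)/8$. Only the type $(A,A,A)$ can have an embedding, and it has one exactly when no star is admitted. Therefore
$$\lambda_{\rm alg}=\frac{8}{\theta-1-\log\theta}.$$
For $\theta=1$, the one-block partition is flat and has no embedding.

| $\theta$ | $\lambda_{\rm IT}$ | $\lambda_{\rm alg}$ | Gap |
|---|---|---|---|
| $5$ | at least $8$ | $\approx3.35$ | none |
| $1/2$ | $16$ | $\approx41.4$ | constant factor |
| $1$ | $16$ | $\infty$ | infinite |

## IV. The Two-Stage Algorithm

Fix $t>\lambda_{\rm alg}$. We take $t<\lambda$ when possible, and otherwise take $t$ close to $\lambda_{\rm alg}$. Let $\eta>0$ be a sufficiently small constant.

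### A. Hypergraph splitting

Order the nodes of each hyperedge uniformly at random. Put the hyperedge in a main part $G_0$ with probability $1-\eta$, and otherwise in one of $3k$ auxiliary parts chosen uniformly. Given $Z$, the parts are independent Poisson hypergraphs. A *fresh* part is an auxiliary part not yet used.

Write $\tau=(1-\eta)\lambda\log n$. For a part $H$ and an estimate $\hat y:[n]\to\mathcal P$, let $N_v(H,\hat y)$ be the degree vector of $v$ in $H$, computed with the blocks $\hat y$.

### B. Almost exact recovery (Stage 1)

This stage refines a pair $(\mathcal P,\hat y)$. To *guess* an object means to try every possibility on a separate branch. In a given round, all branches use the same fresh parts.

**Spectral step** (for $\mathcal P$ not flat). Form $\mathcal P'$ by splitting each block according to the rows $(K_C(a,\cdot))_C$. For each $C$, build a graph from a fresh part: join the first two nodes of each hyperedge whose other nodes have estimated blocks $C$.

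Take best rank-$k$ approximations of the adjacency matrices and concatenate their rows. Guess one representative node for each block of $\mathcal P'$. Assign $v$ to the sub-block of $\hat y(v)$ whose representative has the nearest row.

**Algebraic step** (for $\mathcal P$ flat). Choose an active $B$ and a prime $q$ for which $R_B(t)$ has an embedding. Call $v$ *trusted* if
$$\|N_v(G_0,\hat y)/\tau-\mu^{\mathcal P}_{\hat y(v)}\|_\infty\le\eta.$$
Introduce an unknown $u_i(v)\in\mathbb F_q$ for each $i$ and each trusted $v$ with $\hat y(v)=B_i$. Every hyperedge $(v_1,\dots,v_d)$ of a fresh part with trusted nodes and estimated type $B$ gives an equation
$$u_1(v_1)+\dots+u_d(v_d)=0.\tag{2}$$
If $t>\lambda$, guess a set of at most $n^{1-\lambda/t+\varepsilon/2}$ equations and delete it.

Compute a basis of the solution space. Guess a basis vector $u$ and maps $g_i:B_i\to\mathbb F_q$, not all constant. Split each block $A$ according to $(g_i)_{i:B_i=A}$. Assign the nodes with $\hat y(v)=A$ to these sub-blocks according to $(u_i(v))_{i:B_i=A}$, and arbitrarily where this is undefined.

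**Cleaning.** Using a fresh part $H$, assign each $v$ to the block of the label whose scaled profile is nearest to $N_v(H,\hat y)$. Repeat once with another fresh part.

### C. Local refinement (Stage 2)

Choose $1<\beta<\lambda/\lambda_{\rm IT}$. The compact sets $Y_a=\{y:\lambda D(y\|\mu_a)\le\beta\}$ are pairwise disjoint. Give $v$ the label $a$ for which $Y_a$ is nearest to $N_v(G_0,\hat y)/\tau$.

> **Algorithm 1.**
> 1. Start from the one-block partition.
> 2. Until $\mathcal P$ is discrete, apply the appropriate step and then clean.
> 3. Among the outputs $x$ of all branches with community sizes $np_a\pm n/\log n$, select one that maximizes
> $$S(x)=2\sum_{e\in G_0}Q(x_e)-\frac{\tau}{n^{d-1}}\sum_{|e|=d}Q(x_e)^2.$$
> 4. Clean the selected labeling and apply Stage 2.

There are at most $k-1$ rounds, which gives the running times in Theorem 2.

## V. Theoretical Guarantees of Algorithm 1 (Theorem 2)

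### A. Guarantees of Stage 1

Call $(\mathcal P,\hat y)$ *good* if $\hat y$ differs from the true blocks $[Z]$ at $o(n)$ nodes, and labels in different blocks have different $\mathcal P$-profiles. The initial pair is good. We follow one branch on which the pair stays good. This branch is chosen using $Z$ and the parts already used, so fresh parts remain independent of it.

**Lemma 1.** Whp, cleaning a good pair leaves at most $n^{1-c}$ errors for some constant $c>0$. Moreover, afterwards $N_v(G_0,\hat y)=N_v(G_0,[Z])+O(1)$ for every $v$.

*Proof.* In the first pass, the mean degree vector of $v$ is within $o(\log n)$ of its scaled profile. Thus $v$ is misclassified with probability at most $n^{-2c}$, for some $c>0$. Whp at most $n^{1-c}$ errors remain.

Suppose a set $X$ of at most $n^{1-c}$ nodes is independent of a part $H$. The number of hyperedges of $H$ that contain $v$ and meet $X\setminus\{v\}$ is Poisson with mean $O(n^{-c}\log n)$. Whp it is at most $\lceil2/c\rceil$ for every $v$.

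So the second pass, on a part $H_2$, uses vectors within $O(1)$ of $N_v(H_2,[Z])$. Its errors lie in the set $X$ of nodes where $N_v(H_2,[Z])$ deviates from its mean by a fixed multiple of $\log n$. After decreasing $c$, whp $|X|\le n^{1-c}$. For each of the finitely many partitions, $X$ is independent of $G_0$ given $Z$. Apply the preceding paragraph with $H=G_0$. ∎

Lemma 1 allows $G_0$ to be reused in every round. Note also that different $\mathcal P$-profiles remain different under refinement, so we need only compare newly separated labels.

**Lemma 2.** Whp some branch of the spectral step turns a good pair into a good pair with a strictly finer partition.

*Proof.* The matrices $K_C$ are symmetric and $\mathcal P$ is not flat, so $\mathcal P'$ is strictly finer. By symmetry, $K_C(a,\cdot)$ is constant on the blocks of $\mathcal P'$. It is therefore determined by $\mu_a^{\mathcal P'}$, and newly separated labels have different profiles.

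The graph for $C$ has independent edges with probabilities $(c_0K_C(Z_u,Z_v)+o(1))\log n/n$, for a constant $c_0>0$. An adjacency matrix with independent edges of probability $O(\log n/n)$ is whp within $O(\sqrt{\log n})$ of its mean in operator norm [19, Thm. 5.2]. Our matrix is thus within $o(\log n)$ of
$$M=\big(c_0K_C(Z_u,Z_v)\log n/n\big)_{u,v},$$
which has rank at most $k$. As in [1], its best rank-$k$ approximation is within $o(\log n)$ of $M$ in Frobenius norm.

Hence all but $o(n)$ rows are within $o(\log n/\sqrt n)$ of their targets, while distinct targets are $\Omega(\log n/\sqrt n)$ apart. Correct representatives with accurate rows give $o(n)$ errors. ∎

**Lemma 3.** Whp some branch of the algebraic step turns a cleaned good pair into a good pair with a strictly finer partition.

*Proof.* *Few equations are wrong.* Fix a small $\xi>0$. By Lemma 1, a trusted node with $\hat y(v)=A$ has $N_v(G_0,[Z])/\tau$ within $2\eta$ of $\mu_A^{\mathcal P}$. For small $\eta$, (1) and Markov's inequality show that whp at most $n^{1-\lambda\kappa(A,b)+\xi}$ such nodes have label $b$. There are none if $\kappa(A,b)=\infty$.

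Call an equation *wrong* if its true labels lie outside $R_B(t)$. The fresh part is independent of the trusted set, so the expected number of wrong equations is at most
$$n^{1-\lambda/t+d\xi+o(1)}.$$
If $t<\lambda$, whp there are none. Otherwise some branch deletes exactly the wrong equations. On that branch, $u_i(v)=f_i(Z_v)$ solves (2), where $f$ is the embedding.

*Every solution is structured.* Let $V_a$ consist of the trusted, correctly classified nodes with label $a$. Whp $|V_a|=(p_a-o(1))n$. Take $a\in\prod_iB_i$ with $Q(a)>0$. Equations from $\prod_iV_{a_i}$ are never wrong.

A vector violating (2) on more than a $(\log n)^{-1/2}$ fraction of $\prod_iV_{a_i}$ is a solution with probability $\exp(-\Omega(n\sqrt{\log n}))$. There are at most $q^{dn}$ vectors. So whp every solution satisfies (2) on a $1-o(1)$ fraction of each such product.

The largest atom of a sum of independent $\mathbb F_q$-valued variables is at most the largest atom of any summand. Hence $u_i$ takes a single value $g_i(a_i)$ on almost all of $V_{a_i}$, and $\sum_ig_i(a_i)=0$. By flatness, this defines $g_i$ on all of $B_i$.

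The map $u\mapsto g$ is linear, and its image contains the restriction of $f$. So for some basis vector the maps $g_i$ are not all constant. That branch strictly refines $\mathcal P$ and makes $o(n)$ errors.

*The new profiles differ.* Suppose $g_i(a)\ne g_i(b)$. Complete $a$, in position $i$, to a tuple of type $B$ with $Q>0$. Let $m$ be the multiset of new blocks of the other entries. Then $\mu_a(m)>0$, whereas the equation for $g$ forces $\mu_b(m)=0$. ∎

Thus some branch ends with at most $n^{1-c}$ wrong labels.

**Lemma 4.** Whp the selected labeling is within $o(n)$ of $\pi\circ Z$, for a permutation $\pi$ that preserves $p$ and $Q$.

*Proof.* Bernstein's inequality and a union bound over the $k^n$ labelings give, whp and uniformly in $x$,
$$S(x)=\frac{\tau}{n^{d-1}}\sum_e\big[Q(Z_e)^2-(Q(x_e)-Q(Z_e))^2\big]+O(n\sqrt{\log n}).$$
The selected $x$ therefore satisfies $\sum_e(Q(x_e)-Q(Z_e))^2=o(n^d)$.

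Consider any limit of the empirical law of $(Z_v,x_v)$. Both marginals equal $p$, and $Q(a)=Q(b)$ whenever all pairs $(a_i,b_i)$ lie in its support. If $(a,b)$ and $(a',b)$ lie in the support, then $Q(a,\cdot)=Q(a',\cdot)$. Since $\lambda_{\rm IT}<\infty$, this gives $a=a'$. The support is thus the graph of a permutation preserving $p$ and $Q$. ∎

### B. Guarantees of Stage 2

The law of $G$ is the same under each of the finitely many labelings $\pi\circ Z$, so we may take $\pi$ to be the identity. By (1), the probability that $N_v(G_0,Z)/\tau$ is at distance at least $\eta$ from $Y_{Z_v}$ is at most $n^{-(1-\eta)\beta+o(1)}=o(1/n)$. By Lemma 1, the computed vectors differ from these by $o(1)$. For small $\eta$, whp every node is labeled correctly. This proves Theorem 2.

Running lines 3 and 4 with all $k^n$ labelings as candidates proves the achievability part of Theorem 1.

## VI. Proofs of the Converses (Theorems 1 and 3)

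### A. Impostors exist

We adapt the argument of [1], [4]. Let $X$ contain $\lfloor n/\log^3n\rfloor$ nodes of each label, and expose the hyperedges with at least two nodes in $X$. A node of $X$ lies in an exposed hyperedge with probability $O(\log^{-2}n)$. Hence whp:

- most nodes of each label in $X$ lie in no exposed hyperedge;
- for each $a$ with $Q(a)>0$, there are $n^{1-o(1)}$ hyperedges inside $X$ with labels $a$ that meet no other exposed hyperedge.

The unexposed hyperedges give the nodes of $X$ independent degree vectors, to which (1) applies with $\tau=\lambda\log n$.

If $\lambda<\lambda_{\rm IT}$, choose $a\neq b$ and $y$ with $\lambda D(y\|\mu_a)<1$ and $\lambda D(y\|\mu_b)<1$. Whp, $n^{\Omega(1)}$ nodes of $X$ with each of these labels have degree vector $\lfloor\lambda y\log n\rfloor$ and lie in no exposed hyperedge. Permuting their labels preserves the posterior probability. The true labeling therefore has posterior probability $o(1)$ whp, which completes Theorem 1.

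Now take $\mathcal P$ as in Theorem 3. Fix $t<\lambda_{\mathcal P}$ with $\lambda/t<\lambda/\lambda_{\mathcal P}+\varepsilon/2$. A degree vector is *typical for $A$* if it is within $(\log n)^{2/3}$ of $\lambda\mu_A^{\mathcal P}\log n$ and vanishes wherever $\mu_A^{\mathcal P}$ does. The definition of $\kappa$ gives the following fact.

$(\ast)$ If $B$ is active and $\kappa(B_i,b)<\infty$, then replacing $B_i$ by $[b]$ gives an active type.

**Lemma 5.** Whp the following holds for every active $B$, every $a\in R_B(t)$, and all vectors $N^{(i)}$ typical for $B_i$. The census contains at least $\ell n^{\varepsilon/3}$ hyperedges of kind $\{(N^{(i)},a_i)\}_i$.

*Proof.* Consider the $n^{1-o(1)}$ disjoint hyperedges with labels $a$ found above. By repeated use of $(\ast)$, each contributes to a positive entry of $N^{(i)}$ at its $i$-th node. By (1), they independently have the required kind with probability
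$$n^{-\lambda\sum_i\kappa(B_i,a_i)-o(1)}\ge n^{-\lambda/t-o(1)}.$$
Apply the Chernoff bound to each of the polylogarithmically many kinds. ∎

Let $W$ contain all nodes of hyperedges that include a node $v$ with $N_v$ not typical for $[Z_v]$. Whp the maximum degree is $O(\log n)$, and
$$|W|\le n\exp(-\Omega(\log^{1/3}n)).$$

### B. Local solutions and closed configurations

Give node $v$ the domain $\Omega_v=\{b:t\kappa([Z_v],b)<1\}$ and the law $p_v=p(\cdot\mid[Z_v])$. Give a hyperedge $e$ of true type $B$ the relation $R_e=R_B(t)$. These relations have two properties.

**(H1)** For $u\in e$ and $b\in\Omega_u$, some probability law on $R_e$ has $x_u=b$ and marginal $p_v$ at every other node $v$.

To see this, apply $(\ast)$ and condition the pairwise independent law of the new type on $x_u=b$. In particular, we may prescribe both $x_u=b$ and $x_v=Z_v$ for any one other node $v$.

**(H2)** For $u\in e$ and $b,b'\in\Omega_u$, some integer measure on $R_e$ has marginal $\delta_b-\delta_{b'}$ at $u$ and zero marginals at the other nodes.

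Let $\Lambda\subseteq\bigoplus_{v\in e}\mathbb Z^{\Omega_v}$ consist of the tuples of measures with equal total masses. It is a direct summand. Suppose the marginals of the points of $R_e$ do not generate $\Lambda$. Then a nonzero homomorphism $\Lambda\to\mathbb F_q$ vanishes on them, for some prime $q$. Extending it gives maps $f_v:\Omega_v\to\mathbb F_q$, not all constant, that sum to zero on $R_e$. Since $t<\lambda_{\mathcal P}$, each $f_v$ is constant on $[Z_v]$. By (H1) it is then constant on $\Omega_v$, a contradiction. This proves (H2).

A *configuration* $T$ is a set $V(T)$ of nodes together with a set $E(T)$ of hyperedges of $G$ inside it. Let $\mathrm{Sol}(T)$ be the set of labelings of $V(T)$ that respect these domains and relations. Following Hrushovski's predimension construction [20], put
$$\dim T=|V(T)|-(d-\tfrac54)|E(T)|,\qquad \operatorname{rank}T=(\dim T,|E(T)|),$$
with ranks ordered lexicographically.

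By a union bound, the probability that some $j$ hyperedges span fewer than $(d-\frac65)j$ nodes is at most $(C(j/n)^{1/5}\log n)^j$. Call $T$ *small* if $|E(T)|\le cn/\log^5n$. For a sufficiently small constant $c$, whp every small $T$ has $\dim T\ge|E(T)|/20$.

Put $L=n/\log^6n$. A small $T$ is *closed* if $\dim T\le L$ and $\dim S\ge\dim T$ for every small $S\supseteq T$. A union of boundedly many closed configurations is small. A closed configuration contains every hyperedge that meets it in two nodes.

For small $U$ with $\dim U\le L$, let $\mathrm{cl}(U)$ be a small superset of minimum rank. It is closed. The identity
$$\dim(S\cap T)+\dim(S\cup T)=\dim S+\dim T$$
shows that intersecting $\mathrm{cl}(U)$ with a closed $T\supseteq U$ cannot raise its dimension. Minimality then forces $\mathrm{cl}(U)\subseteq T$. Consequently, intersections of closed configurations are closed. Also, a closed configuration properly contained in another has strictly smaller rank.

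Finally, let $T$ be closed and let $E'$ be a set of further hyperedges in a small extension of $T$. For any subsets $I_e\subseteq e$,
$$\sum_{e\in E'}|I_e|\le\tfrac54|E'|+\Big|\bigcup_{e\in E'}I_e\setminus V(T)\Big|.\tag{3}$$
Indeed, $E'$ adds at least $(d-\frac54)|E'|$ nodes to $T$, and at most $\sum_e(d-|I_e|)$ of them lie outside $\bigcup_eI_e$.

### C. Integer-valued families

The next lemma is the main step of the converse.

**Lemma 6.** Let $T$ be closed and let $S\supseteq T$ be small. There are integer measures $\Pi(x,\cdot)$ on $\mathrm{Sol}(S)$, indexed by $x\in\mathrm{Sol}(T)$, such that:

(i) the marginal on $T$ is $\delta_x$;

(ii) if $U\subseteq S$, $U\ne T$ and $\operatorname{rank}U\le\operatorname{rank}T$, then the marginal on $U$ depends only on the restriction of $x$ to a closed configuration properly contained in $T$.

*Proof.* *Step 1: charges.* Each incidence $(v,e)$ with $v\in e\in E(S)\setminus E(T)$ carries one unit of charge, to be divided between $v$ and $e$. Hyperedges have capacity $\frac54$, nodes outside $T$ have capacity $1$, and nodes of $T$ have capacity $0$. Inequality (3) is Hall's condition for this allocation. By integrality of flows, there is an allocation in multiples of $\frac14$.

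*Step 2: a forest.* A *center* is a node of $T$ that lies in no hyperedge of $T$. Its *star* consists of the hyperedges of $S$ containing it. Explore $E(S)\setminus E(T)$ from the nodes of $T$ as follows.

- From a node, enter all its hyperedges except the one through which it was entered.
- On entering $e$ from $v$, let $s_e$ be a node of $e\setminus\{v\}$ whose incidence gives $e$ the most charge. If $v$ is a center, enter all other nodes of $e$. Otherwise *freeze* $s_e$ and enter the nodes of $e\setminus\{v,s_e\}$.

Every entry gives the entered object a charge of at least $\frac34$, by induction. Entries from $T$ give charge $1$. An entered node has at most $\frac14$ of its capacity left. An entered hyperedge has at most $\frac12$ left, so it takes at most $\frac14$ from each remaining incidence other than that of $s_e$. A star hyperedge has at most $\frac14$ left in total. The same count shows that a frozen node receives at least $\frac12$.

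The capacities now imply that nothing is entered twice, no frozen node is entered, and no node of $T$ is entered or frozen. So the exploration is a forest rooted in $V(T)$. A hyperedge of $E(S)\setminus E(T)$ outside the forest contains no node of the forest.

For each star hyperedge $e$, call $s_e$ and its descendants *weak*. Call the other entered nodes *strong*. A hyperedge entered with charge $1$ takes no further charge except possibly at $s_e$. It follows that every strong node receives charge $1$ from its entering incidence.

*Step 3: the measures.* For a center $y$ and $b\in\Omega_y$, we construct an integer measure $m_{y,b}$ on the solutions of its star such that:

- the marginal at $y$ is $\delta_b$;
- the marginal at every other node $u$ is $\delta_{Z_u}$;
- the joint marginal of the nodes $s_e$ is the point mass at $Z$.

By (H1), for each $b\in\Omega_y$ there is a star solution $x^b$ with label $b$ at $y$ and label $Z_{s_e}$ at every $s_e$. Start from $\delta_{x^b}$. For each star hyperedge $e$ and each $u\in e\setminus\{y,s_e\}$, take the measure from (H2) with marginal $\delta_{Z_u}-\delta_{x^b_u}$ at $u$. Extend it to the rest of the star by using $x^{b'}$ when $y$ has label $b'$, and add it. This corrects the marginal at $u$ and changes none of the other listed marginals.

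To define $\Pi(x,\cdot)$, keep $x$ on the non-centers of $T$ and use the product of the measures $m_{y,x_y}$ on the stars. Give the nodes outside the forest their labels in $Z$. Proceeding down the forest, fill each remaining hyperedge by a fixed function of the label of its entering node, keeping its frozen node at $Z$. This is possible by (H1). Property (i) follows.

*Step 4: marginals.* Form $U^*\subseteq T$ by adding to $U\cap T$ the roots of the strong nodes of $U$. Labels of weak nodes are functions of the labels at the nodes $s_e$ of their star, whose joint marginal is fixed. So the marginal on $U$ depends only on the restriction of $x$ to $U^*$.

The difference $\dim U-\dim(U\cap T)$ equals the total capacity of the nodes and hyperedges of $U\setminus T$, minus the number of incidences of those hyperedges. All these incidences are charged within $U\setminus T$.

Each newly added root has a strong descendant in $U$ whose entering hyperedge is not in $U$. That descendant carries one further unit of charge. Hence $\dim U^*\le\dim U$, and clearly $|E(U^*)|\le|E(U)|$.

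If $\operatorname{rank}U^*<\operatorname{rank}T$, then $\mathrm{cl}(U^*)$ proves (ii). Otherwise $U^*$, $U$ and $T$ have equal rank. Then $U^*=T$ and $E(U)=E(T)$, and taking roots is a bijection from $V(U)\setminus V(T)$ to $V(T)\setminus V(U)$.

Since $U\ne T$, the latter set contains a node $y$, which must be a center. Exactly one node of $U$ lies in its tree. The label of that node is a function of the label at one star node other than $y$, whose marginal does not depend on $x_y$. So $\mathrm{cl}(T-y)$ proves (ii). ∎

**Lemma 7.** Suppose consistent integer measures $m_T$ on $\mathrm{Sol}(T)$ are given for a collection of closed configurations that contains all closed subconfigurations of its members. Then they extend consistently to all closed configurations.

*Proof.* Let $S$ be a minimal closed configuration without a measure. List its proper closed subconfigurations $T_1,T_2,\dots$ in nondecreasing rank. Start with the zero measure on $\mathrm{Sol}(S)$, and suppose its marginals on $T_1,\dots,T_{i-1}$ are already correct.

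Let $\rho$ be $m_{T_i}$ minus the current marginal on $T_i$. Then $\rho$ has zero marginal on every proper closed subconfiguration of $T_i$. Add $\sum_x\rho(x)\Pi(x,\cdot)$, using Lemma 6 for $T_i\subseteq S$. This corrects the marginal on $T_i$ by (i), and leaves the earlier ones unchanged by (ii). After the last step we have $m_S$. ∎

### D. Pseudo-distributions

**Lemma 8.** Let $T_0$ be closed with $\dim T_0\le L-\ell$, and let $x_0\in\mathrm{Sol}(T_0)$. There are consistent probability measures on $\mathrm{Sol}(T)$, for closed $T\supseteq T_0$, that equal $\delta_{x_0}$ on $T_0$ and induce a level-$\ell$ pseudo-distribution.

*Proof.* A hyperedge $e\notin E(T_0)$ meets $T_0$ in at most one node. Give it the law from (H1), with the label prescribed by $x_0$, if it meets $T_0$. Otherwise give it the law $\nu_B$. Let $h_e$ be the density of this law with respect to $\prod_{v\in e\setminus V(T_0)}p_v$.

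Write the orthogonal expansion $h_e=1+\sum_Ih_{e,I}$, where $h_{e,I}$ has mean zero in each of its free variables. Include in $I$ the node of $e$ in $T_0$, if there is one. Then $|I|\ge3$ for every nonzero term. For small $S\supseteq T_0$, define
$$\sigma_S=\delta_{x_0}\prod_{v\in V(S)\setminus V(T_0)}p_v\prod_{e\in E(S)\setminus E(T_0)}h_e.$$

Let $T,T'\supseteq T_0$ be closed and contained in $S$. We claim that the marginal of $\sigma_S$ on $T\cup T'$ is $\sigma_{T\cup T'}$. Expand the factors outside $T\cup T'$. A nonconstant term is indexed by sets $(I_e)_{e\in E'}$, with $M=\sum_e|I_e|\ge3|E'|$. It integrates to zero if some node outside $T\cup T'$ is covered exactly once. Otherwise, adding (3) for $T$ and for $T'$ gives $2M\le\frac52|E'|+M$, which is impossible. This proves the claim.

Taking $T=T'$ gives consistency, and taking $T=T'=T_0$ shows that the total mass is one.

For functions $g$ on $T$ and $f$ on $T'$, put $\langle g,f\rangle=\int gf\,d\sigma_{T\cup T'}$. The product formula gives
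$$\langle g,f\rangle=\big\langle g,\ \mathbb E_{\sigma_{T'}}[f\mid x_{T\cap T'}]\big\rangle.\tag{4}$$
Let $H_T\subseteq L^2(\sigma_T)$ be the orthogonal complement of all functions of proper closed subconfigurations containing $T_0$. By induction, every function on $T$ is a sum of elements of spaces $H_U$ with $U\subseteq T$.

If $T\ne T'$, their intersection is properly contained in one of them. So (4) makes $H_T$ and $H_{T'}$ orthogonal, and the form is positive semidefinite. The marginals of $\sigma_{\mathrm{cl}(T_0\cup J)}$ on the sets $J$ therefore form a pseudo-distribution. ∎

### E. Proof of Theorem 3

For $|J|\le\ell$, let $T_J=\mathrm{cl}(W\cup J)$. Let $\mathcal S_J$ consist of the restrictions to $J$ of those solutions on $T_J$ that agree with $Z$ on $T_\emptyset$. We show that no member of any $\mathcal S_J$ is ever deleted.

*The census is respected.* A hyperedge inside $J$ with an atypical node keeps its true labels. Any other hyperedge inside $J$ has a kind covered by Lemma 5. The census allows at least $\ell n^{\varepsilon/3}$ hyperedges of such a kind, whereas $J$ contains only $O(\ell\log n)$ hyperedges. So initially $\mathcal S_J\subseteq\mathcal L_J$.

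*Both tests are passed.* Lift $x\in\mathcal S_J$ to a solution $x_0$ on $T_J$ that agrees with $Z$ on $T_\emptyset$. Lemma 8 with $T_0=T_J$ supplies the required pseudo-distribution.

For the integer test, put the point masses given by $x_0$ on the closed subconfigurations of $T_J$, and extend them by Lemma 7. For each $J'$, restrict the measure on $T_{J'}$ to labelings that agree with $Z$ on $T_\emptyset$, and take its marginal on $J'$. These measures are consistent and equal $\delta_x$ on $J$. Both families are supported on the sets $\mathcal S_{J'}$, so these sets survive every round.

*Properties (a) and (b).* Use Lemma 8 with $T_0=T_\emptyset$ and $x_0=Z$. Call a node *remote* if its distance from $T_0$, and from every cycle of length at most $2d+1$, exceeds $2d$. Whp there are only polylogarithmically many such cycles. Since $|V(T_0)|=O(|W|)$, all but $o(n/\log n)$ nodes are remote.

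Let $J$ be a hyperedge of remote nodes, or a pair of remote nodes at distance more than $2d$. To compute the marginal on $J$, expand all factors $h_e$ with $e\ne J$. Suppose a nonconstant term survives integration, and take a connected component $E'$ of its hyperedges. Let its sets $I_e$ have total size $M$ and cover $j$ nodes of $J$. Every other covered node outside $T_0$ is covered at least twice. So (3) gives
$$3|E'|\le M\le\tfrac52|E'|+j.$$
Thus $E'$ meets $J$ and has at most $2d$ hyperedges.

By remoteness, $E'$ avoids $T_0$ and is a hypertree. It remains one after adding $J$ when $J$ is a hyperedge. A leaf $e\ne J$ has at least two nodes of $I_e$ that lie in no other hyperedge of this tree, and at least one of them is outside $J$. Integrating over that node kills the term, a contradiction.

The marginal on $J$ is therefore $\nu_B$ for a hyperedge and $p_u\otimes p_v$ for a pair. This proves Theorem 3. ∎

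## VII. Conclusion and Future Directions

The Chernoff–Hellinger divergence determines when exact recovery is possible in every $d$-HSBM. The threshold $\lambda_{\rm alg}$ marks when doubtful nodes can be removed reliably enough for linear algebra to continue where spectral methods stop. We close with two questions.

1. Can hardness below a finite $\lambda_{\rm alg}$ be derived from the standard sparse noisy parity assumption? The errors caused by impostors cluster around nodes, so a reduction from independent noise is not immediate.

2. What happens at polynomial degrees when $\lambda_{\rm alg}=\infty$? Nonlinear equations over finite fields become useful there [8], and the optimal number of hyperedges is unknown to us.
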